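# Multi-Bellman iteration for high-order convergence of difference schemes for Bellman and Isaacs equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theory for finite-difference approximations of Bellman and Isaacs equations rests on monotonicity, and monotone schemes are at most second-order accurate. We remove this limit for uniformly elliptic equations on Lipschitz domains. For every order $p$, we construct a scheme of bounded stencil width that is uniquely solvable and stable in the maximum norm. It converges to the viscosity solution, and its error is $O(h^p)$ when that solution is smooth. We need neither convexity nor a Cordes condition, and the error bound needs no regularity of the coefficients. The construction adapts the multi-Bellman operator from reinforcement learning: a fixed number of Bellman steps separates each polynomial projection from its use. The resulting iteration solves the scheme from any initial guess.

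## 1 Introduction

The value of a stochastic control problem solves a Bellman equation, and the value of a stochastic differential game solves an Isaacs equation. The standard discretizations replace the diffusion by a controlled Markov chain. They are monotone, which makes them stable and convergent to the viscosity solution (Barles and Souganidis, 1991). Monotonicity also limits them to second order, however smooth the solution is (Oberman, 2006).

Obtaining higher order with the same guarantees is a long-standing problem; see the surveys of Feng et al. (2013) and Neilan et al. (2017). The high-order error bounds that we know of restrict the coefficients, hold only near a smooth solution of a smooth equation, or concern a global minimizer of a nonconvex residual.

Reinforcement learning meets a similar obstacle, because a least-squares projection can expand the norm in which the Bellman operator contracts. Carvalho, Santos and Melo (2023) overcome it by applying the Bellman operator $n$ times per projection, so that the discount $\gamma^n$ outweighs the expansion. On a grid of spacing $h$, the effective discount is $1-O(h^2)$, and their argument would need $n\to\infty$. We show that the Harnack inequality can replace the discount, with $n$ independent of $h$.

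For every $p$ and every uniformly elliptic equation, we contribute:

- A scheme of bounded stencil width that is uniquely solvable and stable in the maximum norm.
- An $O(h^p)$ error bound for smooth solutions, up to the boundary.
- Convergence of the same scheme to viscosity solutions that are merely continuous.
- A multi-Bellman iteration that solves the scheme at a geometric rate from any starting point.

## 2 Background

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. We consider the Dirichlet problem

$$F(x,u,Du,D^2u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1}$$

**Assumption 1.** There are $0<\theta\le\Theta$ and $B\ge0$ such that, for symmetric $X$ and $Y\succeq0$,

$$\theta\operatorname{tr}Y\le F(x,r,\xi,X+Y)-F(x,r,\xi,X)\le\Theta\operatorname{tr}Y.$$

Moreover, $F$ is nonincreasing in $r$ and $B$-Lipschitz in each of $r$ and $\xi$.

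This assumption is in force throughout. We fix an integer $p\ge1$, the desired order. Constants $C,c>0$ depend only on $d,p,\theta,\Theta,B$ and $\Omega$, and $\asymp$ denotes equality up to such constants. We write $Q_r(x)=\{y:|y-x|_\infty\le r\}$.

### 2.1 Monotone discretization

There are a finite set $\Gamma\subset\mathbb Z^d\setminus\{0\}$, containing the coordinate vectors, and numbers $0<\alpha\le\beta$ such that every matrix $\theta I\preceq\Sigma\preceq\Theta I$ can be written as

$$\Sigma=\sum_{e\in\Gamma}a_e\,ee^T,\qquad a\in[\alpha,\beta]^\Gamma$$

(Motzkin and Wasow, 1953; Kuo and Trudinger, 1992). Put $\langle X\rangle=(e^TXe)_{e\in\Gamma}$. We fix a function $\mathcal F$ with two properties. First,

$$\mathcal F(x,r,\xi,\langle X\rangle)=F(x,r,\xi,X). \tag{2}$$

Second, any two sets of arguments at the same $x$ satisfy

$$\mathcal F(x,r,\xi,z)-\mathcal F(x,r',\xi',z')=a\cdot(z-z')+b\cdot(\xi-\xi')-\lambda(r-r') \tag{3}$$

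for some $a\in[\alpha,\beta]^\Gamma$, $|b|\le B$ and $\lambda\in[0,B]$. Appendix A.1 shows that such a function always exists.

The nodes are $\mathcal X=\overline\Omega\cap h\mathbb Z^d$. Let $\rho=\max_{e\in\Gamma}|e|$. The interior nodes $\mathcal X^\circ$ are those at distance more than $\rho h$ from $\partial\Omega$. The others form $\partial\mathcal X$, and for each of them we fix a nearest point $\bar x\in\partial\Omega$. We set

$$\Delta_eu(x)=\frac{u(x+he)-2u(x)+u(x-he)}{h^2},\qquad \tau=\tau_0h^2,\qquad \tau_0=\frac1{4\beta|\Gamma|}.$$

A *balanced step* is an operator

$$Av(x)=v(x)+\tau\sum_{e\in\Gamma}a_e(x)\Delta_ev(x),\qquad a(x)\in[\alpha,\beta]^\Gamma.$$

It is the transition operator of a random walk that has symmetric increments and stays in place with probability at least $1/2$.

### 2.2 The order barrier

Apply $\sum_ea_e\Delta_e$ at $x$ to the function $|y-x|^4$. The result is at least $ch^2$, although the Hessian vanishes at $x$. The same happens for any consistent formula with nonnegative off-center weights. An approximation of the Hessian of order above two therefore needs negative weights, and the usual proof of stability is lost.

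## 3 Multi-Bellman operator

Let $K\ge\rho$ be an integer, and define

$$\ell=Kh,\qquad N=K^2,\qquad n=3N.$$

The length $\ell$ is the radius of our projection, and $n$ is the depth of the multi-Bellman operator. All results below hold for $K\ge K_0$ and $\ell\le\ell_0$, where $K_0$ and $\ell_0$ depend only on $d,p,\theta,\Theta,B,\Omega$. In particular, **$K$ and $n$ can stay fixed as $h\to0$.**

### 3.1 Polynomial approximation

For a grid function $v$ and a node $x$, let $\Pi_xv$ be the least-squares fit to $v$ on $\mathcal X\cap Q_\ell(x)$ by a polynomial of degree at most $p+1$. Write $\|v\|_x=\max_{\mathcal X\cap Q_\ell(x)}|v|$.

**Lemma 1.** *The map $\Pi_x$ is well defined and linear, and it reproduces polynomials of degree at most $p+1$. For $0\le j\le4$,*

$$\max_{Q_\ell(x)}|D^j\Pi_xv|\le C\ell^{-j}\|v\|_x.$$

We use the fit to estimate the truncation errors of the monotone discretization:

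$$T_ev(x)=e^TD^2(\Pi_xv)(x)\,e-\Delta_e(\Pi_xv)(x),\qquad Rv(x)=(\Pi_xv)(x)-(\Pi_xv)(\bar x).$$

For two grid functions $u$ and $v$, define

$$\mathbf S[u,v](x)=\begin{cases}\mathcal F\big(x,\ u(x),\ D(\Pi_xv)(x),\ (\Delta_eu(x)+T_ev(x))_{e\in\Gamma}\big),&x\in\mathcal X^\circ,\\ g(\bar x)+Rv(x)-u(x),&x\in\partial\mathcal X.\end{cases}$$

With $\mathbf Su=\mathbf S[u,u]$, our scheme is

$$\mathbf Su_h=0. \tag{4}$$

Each equation involves at most $(2K+1)^d$ unknowns. If $P$ is a polynomial of degree at most $p+1$, then $\mathbf SP=F(x,P,DP,D^2P)$ at interior nodes.

The associated Bellman operator is

$$\mathbf H_vu=u+\tau\,\mathbf S[u,v]\ \text{ on }\mathcal X^\circ,\qquad \mathbf H_vu=u+\mathbf S[u,v]\ \text{ on }\partial\mathcal X.$$

For frozen $v$ it is monotone in $u$, because all negative weights act on $v$. Its $n$-th power $\mathbf H^n_v$ is our multi-Bellman operator.

### 3.2 Stability and accuracy

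Let $\hat k=n(\lfloor k/n\rfloor-1)$, so that $n\le k-\hat k<2n$. Consider the steps $u_{k+1}=\mathbf H_{u_{\hat k}}u_k$ for $k\ge0$, with $u_{-n}=u_0$. By (3), the difference of two such sequences solves the following recursion with $f=0$:

$$w_{k+1}=\begin{cases}A_kw_k+\tau\,(E_kw_{\hat k}-\lambda_kw_k+f)&\text{on }\mathcal X^\circ,\\ Rw_{\hat k}+f&\text{on }\partial\mathcal X,\end{cases}\qquad w_{-n}=w_0. \tag{5}$$

Here $A_k$ is a balanced step with coefficients $a_k(x)$, and

$$E_kv(x)=\sum_ea_{k,e}(x)\,T_ev(x)+b_k(x)\cdot D(\Pi_xv)(x).$$

The coefficients obey the bounds in (3) and are otherwise arbitrary. Taylor's formula and Lemma 1 give $|T_ev(x)|\le Ch^2\ell^{-4}\|v\|_x$ and $|Rv(x)|\le Ch\ell^{-1}\|v\|_x$. Hence

$$|E_kv(x)|\le\eta\,\ell^{-2}\|v\|_x,\qquad|Rv(x)|\le\eta\|v\|_x,\qquad\eta=C(K^{-1}+\ell). \tag{6}$$

We can make $\eta$ a small constant. This alone does not prove stability, since it permits growth by a factor $1+C\eta$ every $n$ steps. The next lemma supplies what is missing.

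**Lemma 2.** *There are constants $\eta_1,C_1>0$ with the following property. Let $m\ge5$ and $t$ be integers, and let $x_0$ be a node such that all lattice points of $Q_{m\ell}(x_0)$ are interior nodes. Suppose that $0\le v_k\le V$ at these nodes for $t-2mN\le k\le t$. Suppose also that, for some $G\ge0$ and balanced steps $A_k$,*

$$|v_{k+1}(x)-A_kv_k(x)|\le\tau\big(G+\eta_1\ell^{-2}\|v_{\hat k}\|_x\big)$$

*whenever $x\in Q_{(m-1)\ell}(x_0)$, $\hat k\ge t-2mN$ and $k<t$. Then*

$$\|v_{\hat t}\|_{x_0}\le C_1\big(v_t(x_0)+\ell^2G+2^{-m}V\big).$$

We apply this to the gap between the error and a barrier. Wherever the gap is about to close, it was already small on the whole projection window $n$ to $2n$ steps earlier. The negative weights are then too weak to close it.

**Proposition 1.** *There are constants $\sigma\in(0,1)$ and $\nu_0>0$ such that every solution of (5) satisfies*

$$|w_k(x)|\le C\Big(e^{-\nu_0\tau k}\|w_0\|_\infty+(\operatorname{dist}(x,\partial\Omega)+\ell)^\sigma\max_{\mathcal X^\circ}|f|+\max_{\partial\mathcal X}|f|\Big).$$

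**Corollary 1.** *The scheme (4) has exactly one solution. Any two grid functions satisfy*

$$|u-u'|(x)\le C\Big((\operatorname{dist}(x,\partial\Omega)+\ell)^\sigma\max_{\mathcal X^\circ}|\mathbf Su-\mathbf Su'|+\max_{\partial\mathcal X}|\mathbf Su-\mathbf Su'|\Big). \tag{7}$$

Stability turns consistency into accuracy. Below, $C^s$ means $C^{j,s-j}$ with $j=\lceil s\rceil-1$, and functions in $C^s(\overline\Omega)$ are restrictions from $\mathbb R^d$.

**Proposition 2.** *If $u\in C^s(\overline\Omega)$ solves (1) pointwise and $2<s\le p+2$, then*

$$\max_{\mathcal X}|u_h-u|\le CK^s\,\|u\|_{C^s}\,h^{s-2}.$$

For $s=p+2$ the order is $p$. We have not assumed that $F$ is convex, differentiable, or continuous in $x$.

## 4 Multi-Bellman iteration

To solve (4), we start from any grid function $U_{-1}=U_0$ and iterate

$$U_{j+1}=\mathbf H^n_{U_{j-1}}U_j. \tag{8}$$

Each iteration computes one fit per node and then takes $n$ monotone steps. To treat solutions that are not smooth, we add the usual hypothesis of viscosity theory.

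**Assumption 2.** The functions $F$ and $g$ are continuous, with $F$ continuous up to $x\in\partial\Omega$. If an upper semicontinuous viscosity subsolution lies below a lower semicontinuous supersolution on $\partial\Omega$, and both are bounded, then it lies below it on $\overline\Omega$.

**Theorem 1.** *Fix $K\ge K_0$ and let $h\le\ell_0/K$.*

*(a) For every $U_0$,*

$$\|U_j-u_h\|_\infty\le Ce^{-c\ell^2j}\|U_0-u_h\|_\infty.$$

*(b) If (1) has a solution $u\in C^{p+2}(\overline\Omega)$, then (8) approximates it at the nodes to accuracy $\epsilon$ with $h$ of order $\epsilon^{1/p}$. It uses $O(\epsilon^{-(d+2)/p}\log(1/\epsilon))$ arithmetic operations and evaluations of $\mathcal F$.*

*(c) Under Assumption 2, problem (1) has a unique viscosity solution $u\in C(\overline\Omega)$, and $\max_{\mathcal X}|u_h-u|\to0$ as $h\to0$.*

The scheme is the same in (b) and (c), so the regularity of the solution need not be known in advance. Assumption 2 is the one used for monotone schemes. It holds, for example, for uniformly elliptic Isaacs equations with continuous $g$ and coefficients that are bounded and Lipschitz in $x$, uniformly in the controls (Ishii and Lions, 1990).

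*Proof sketch.* The Harnack inequality bounds earlier values of a nonnegative solution by one later value. The projection adds an error that involves still earlier values on a larger cube. Exponential weights absorb this error, which gives Lemma 2.

We then compare solutions of (5) with a barrier that is touched from above by a quadratic at every point. The scheme is exact on quadratics, and Lemma 2 shows that the projection uses up only a small part of the barrier's margin. This gives Proposition 1, and with it (a) and (b). For (c), the same argument at a contact point with a test function replaces monotonicity in the Barles–Souganidis proof. The appendix has the details. ∎

## 5 Examples

**Stochastic games.** Consider the Isaacs operator

$$F=\inf_i\sup_j\big[\operatorname{tr}(\Sigma^{ij}(x)X)+b^{ij}(x)\cdot\xi-\lambda^{ij}(x)r+f^{ij}(x)\big]$$

with bounded coefficients, $\lambda^{ij}\ge0$ and $\theta I\preceq\Sigma^{ij}\preceq\Theta I$. We obtain $\mathcal F$ by writing $\Sigma^{ij}=\sum_ea^{ij}_eee^T$ and replacing the trace by $a^{ij}\cdot z$. Then $\mathbf H_v$ is the dynamic programming operator of a Markov game whose rewards are adjusted using $v$. Bellman equations and linear nondivergence equations are special cases.

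**Anisotropic diffusion.** The Cordes condition requires $\operatorname{tr}(\Sigma^2)/(\operatorname{tr}\Sigma)^2<1/(d-1)$. For $d=3$ and $\Sigma=I+9\omega\omega^T$ with $|\omega|=1$, the ratio is $102/144$, so the condition fails. Proposition 2 still applies when the players control $\omega$, and when $\omega$ depends discontinuously on $x$.

## 6 Related work

### 6.1 Convergence results

**Monotone schemes.** Kuo and Trudinger (1992) construct convergent monotone schemes for uniformly elliptic equations. Caffarelli and Souganidis (2008) and Krylov (2015) prove algebraic rates without convexity. These schemes are subject to the barrier of Section 2.2.

**Filtered schemes.** Froese and Oberman (2013) and Bokanowski et al. (2018) use a high-order formula where it is close to a monotone one. This gives convergence and high-order consistency, but the general error bounds are those of the monotone scheme. They do not provide a stability estimate such as (7).

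**Finite elements.** Smears and Süli (2014) and Kawecki and Smears (2021) prove high-order bounds for Bellman and Isaacs equations on convex domains under the Cordes condition. That condition restricts the anisotropy when $d\ge3$. Böhmer (2008) treats smooth nonlinearities by linearizing around a smooth solution. The closest work in generality is that of Gallistl and Tran (2025), who minimize a residual and control the error by the Alexandrov–Bakelman–Pucci estimate. Their objective is in general nonconvex. Our approximation solves local equations and comes with a globally convergent solver.

**Linear equations.** Bramble and Hubbard (1964) showed that certain linear schemes with negative weights retain a maximum principle. We need stability uniformly over arbitrarily rough coefficients, because linearizing a Bellman or Isaacs operator produces such coefficients.

### 6.2 Lookahead and defect correction

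Gordon (1995) stabilizes approximate dynamic programming by allowing only averaging approximators, the counterpart of monotone schemes. The idea of keeping an expansive projection and controlling it with a power of the Bellman operator is taken from Carvalho et al. (2023). The frozen argument in (8) resembles a target network (Mnih et al., 2015).

Adding an estimated truncation error to a stable scheme is defect correction (Stetter, 1978). Seeking accuracy at coarse scales while keeping dissipation at fine scales also underlies spectral viscosity (Tadmor, 1989). Lemma 2 adapts the proof of quadratic growth at contact points in the obstacle problem (Caffarelli, 1998). Our boundary barriers follow Miller (1967).

## 7 Conclusion

Uniformly elliptic Bellman and Isaacs equations admit stable, convergent difference schemes of every order, with bounded stencils and a globally convergent solver. To our knowledge, this is the first such result without a further restriction on the coefficients.

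### 7.1 Limitations

The width $K_0$ depends on a Harnack constant. We have not estimated it, and the value given by our proof is likely to be very large. We have run no numerical experiments. Uniform ellipticity is essential to the argument, and Theorem 1(c) gives no rate.

### 7.2 Future work

It would be useful to find the smallest stable $K$ for a given ellipticity ratio. Space-time polynomial fits may give high order for parabolic equations. Multigrid may reduce the factor $h^{-2}$ in the number of steps.

## A Appendix

Section A.1 constructs $\mathcal F$ and states the Harnack inequality that we use. Section A.2 proves the results of Section 3, and Section A.3 proves Theorem 1. No constant $C$ or $c$ depends on $K$ or $h$. We may therefore impose finitely many smallness conditions on $\eta$ and $\ell$ through the choice of $K_0$ and $\ell_0$.

### A.1 Background

**Existence of $\mathcal F$.** Let $\mathcal P(z)=\max_{a\in[\alpha,\beta]^\Gamma}a\cdot z$. This function is sublinear and nondecreasing. Assumption 1 and the choice of $\Gamma$ give

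$$F(x,r,\xi,X')-F(x,r,\xi,X)\le\max_{\theta I\preceq\Sigma\preceq\Theta I}\operatorname{tr}\big(\Sigma(X'-X)\big)\le\mathcal P(\langle X'-X\rangle).$$

Define

$$\mathcal F(x,r,\xi,z)=\inf_X\big[F(x,r,\xi,X)+\mathcal P(z-\langle X\rangle)\big].$$

The preceding inequality shows that the infimum is at least $F(x,r,\xi,0)-\mathcal P(-z)$ and that (2) holds. By sublinearity, the increment of $\mathcal F$ from $z'$ to $z$ lies in $[-\mathcal P(z'-z),\mathcal P(z-z')]$. This interval is the range of $a\cdot(z-z')$. The infimum also preserves the Lipschitz bounds in $r,\xi$ and the monotonicity in $r$. This proves (3).

**The Harnack inequality.** We use the discrete parabolic Krylov–Safonov inequality, specialized to balanced steps. The proportions of the cylinders can be changed by the usual chaining argument, and we state those that we need.

**Theorem 0** (Kuo and Trudinger, 1998). *There are $C_H$ and $K_H$, depending only on $d,\Gamma,\alpha,\beta$, such that the following holds for $K\ge K_H$ and $y\in h\mathbb Z^d$. Let $w_k\ge0$ on the lattice points of $Q_{3\ell}(y)$ for $s-3N\le k\le s$. Suppose that $w_{k+1}=A_kw_k$ on $Q_{2\ell}(y)$ for $s-3N\le k<s$, where the $A_k$ are balanced steps. Then*

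$$w_k(x)\le C_H\,w_s(y)\qquad\text{for }x\in Q_\ell(y),\quad N\le s-k\le2N.$$

Suppose that $v\ge0$ only satisfies $|v_{k+1}-A_kv_k|\le\tau G'$ on the same cylinder. Let $w$ solve the homogeneous equation and agree with $v$ at time $s-3N$ and outside $Q_{2\ell}(y)$. Since each $A_k$ is an average, $w\ge0$ and $|w-v|\le3N\tau G'=3\tau_0\ell^2G'$. Hence, for the same $x$ and $k$ and a constant $C_H'\ge1$,

$$v_k(x)\le C_H'\big(v_s(y)+\ell^2G'\big). \tag{9}$$

### A.2 Multi-Bellman operator

**Proof of Lemma 1.** Since $\Omega$ is Lipschitz and $\ell$ is small, $\Omega\cap Q_\ell(x)$ contains a cube $Q'$ of radius $c\ell$. Rescale so that $x=0$ and $\ell=1$. The grid spacing becomes $1/K$.

For polynomials $P$ of degree at most $p+1$, equivalence of norms gives $\|P\|_{C^4(Q_1)}^2\le C\int_{Q'}P^2$, uniformly in the position of $Q'$. The Riemann sum $K^{-d}\sum_{\mathcal X\cap Q'}P^2$ differs from the integral by at most $CK^{-1}\|P\|^2_{C^4(Q_1)}$. For large $K$, therefore,

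$$\|P\|^2_{C^4(Q_1)}\le CK^{-d}\sum_{\mathcal X\cap Q_1}P^2.$$

So the least-squares fit is unique, linear and exact on polynomials. For $P=\Pi_xv$, the sum is at most $\sum_{\mathcal X\cap Q_1}v^2\le(2K+1)^d\|v\|_x^2$. Scaling back gives the bound. ∎

**Proof of Lemma 2.** For $0\le i\le m$, let

$$Z_i=\{(x,k):x\in\mathcal X\cap Q_{i\ell}(x_0),\ iN\le t-k\le2iN\},\qquad S_i=\max_{(x,k)\in Z_i}v_k(x).$$

Then $S_0=v_t(x_0)$. Since $3N\le t-\hat t<6N$, we also have $\|v_{\hat t}\|_{x_0}\le S_3$.

Let $i\le m-5$ and $(x,k)\in Z_{i+1}$. There is $(y,s)\in Z_i$ with $x\in Q_\ell(y)$ and $N\le s-k\le2N$. We apply (9) at $(y,s)$. The source term on that cylinder involves values of $v$ on $Q_{3\ell}(y)$, between $3N$ and $9N$ steps before $s$. Those at most $6N$ steps before $s$ lie in $Z_{i+3}$, and the others lie in $Z_{i+5}$. Thus

$$S_{i+1}\le C_H'\big(S_i+\ell^2G+\eta_1\max\{S_{i+3},S_{i+5}\}\big).$$

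Set $\Lambda=4C_H'$, $\eta_1=\Lambda^{-5}$ and $S=\max_{0\le i\le m}\Lambda^{-i}S_i$. For $i\le m-5$,

$$\Lambda^{-(i+1)}S_{i+1}\le\tfrac14\big(S+\ell^2G+\eta_1\Lambda^5S\big)=\tfrac12S+\tfrac14\ell^2G.$$

The indices not covered by this inequality are $0$ and $m-3,\dots,m$. Hence

$$S\le\max\{S_0,\ \ell^2G/2,\ \Lambda^{3-m}V\}.$$

Since $S_3\le\Lambda^3S$ and $\Lambda\ge2$, the lemma holds with $C_1=\Lambda^6$. ∎

Proposition 1 needs a barrier. Define

$$\mathcal N\psi=\mathcal P(\langle D^2\psi\rangle)+3B|D\psi|.$$

Because $\Gamma$ contains the coordinate vectors, $\mathcal P(\langle-Y\rangle)\le-\alpha\operatorname{tr}Y$ for $Y\succeq0$.

**Lemma 3.** *There are constants $\sigma,c_0\in(0,1)$ with the following property. Let $0<\varepsilon\le c_0$, $\iota\in\{0,1\}$ and $\delta(x)=\operatorname{dist}(x,\partial\Omega)+\varepsilon$. There is a function $\phi\asymp\delta^\sigma+\iota$ on $\overline\Omega$ such that every $x_0\in\overline\Omega$ admits a quadratic polynomial $P$ and a number $\mu$ with*

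$$P(x_0)=\phi(x_0),\qquad\mathcal NP(x_0)\le-c_0\mu,\qquad\mu\ge1+\phi(x_0)\,\varepsilon\,\delta(x_0)^{-3}.$$

*Moreover, on $\overline\Omega\cap Q_{c_0\delta(x_0)}(x_0)$,*

$$\phi\le P\le C\phi(x_0),\qquad|DP|+|D^2P|\le C\mu.$$

**Proof.** *Step 1: barriers outside a cone.* Since $\Omega$ is Lipschitz, there are $\kappa\in(0,1)$ and $r_0>0$ such that every $z\in\partial\Omega$ has a unit vector $\omega$ with

$$(x-z)\cdot\omega\le\kappa|x-z|\qquad\text{for all }x\in\overline\Omega\text{ with }|x-z|<r_0. \tag{10}$$

Put $\vartheta(y)=y\cdot\omega/|y|$ and

$$\psi_\omega(y)=|y|^\sigma\big(2-e^{L(\vartheta(y)-1)}\big),$$

so that $|y|^\sigma\le\psi_\omega(y)\le2|y|^\sigma$. On the unit sphere $|D\vartheta|^2=1-\vartheta^2$. For $\sigma=0$ and $|y|=1$, this gives

$$\mathcal P(\langle D^2\psi_\omega\rangle)\le Le^{L(\vartheta-1)}\big[\mathcal P(\langle-D^2\vartheta\rangle)-\alpha L(1-\vartheta^2)\big].$$

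At $y=-\omega$ we have $D^2\vartheta=I-\omega\omega^T$. As $d\ge2$, the first term in the bracket is negative near that point. On the rest of $\{\vartheta\le\kappa\}$, the quantity $1-\vartheta^2$ is bounded below, so the bracket is negative for large $L$.

By compactness in $(y,\omega)$, the left side is at most $-c$ on $\{|y|=1,\ \vartheta\le\kappa\}$, and this persists for a small $\sigma>0$. By homogeneity, $|D^j\psi_\omega|\le C|y|^{\sigma-j}$ for $j\le3$. After decreasing $r_0$ to absorb the gradient term,

$$\mathcal N\psi_\omega(y)\le-c|y|^{\sigma-2}\qquad\text{if }\vartheta(y)\le\kappa,\quad0<|y|\le r_0.$$

*Step 2: a barrier on the domain.* Let

$$\psi_*(x)=c_*\big(2-e^{L'(x_1-\bar b)}\big),\qquad\bar b=\max_{\overline\Omega}x_1,\qquad L'=(3B+1)/\alpha,$$

where $0<2c_*<(r_0/4)^\sigma$. On $\overline\Omega$ we have $c_*\le\psi_*\le2c_*$ and $\mathcal N\psi_*\le-c$. For $\varepsilon\le r_0/4$, define

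$$\phi_1(x)=\min\Big\{\psi_*(x),\ \min_{(z,\omega)}\psi_\omega(x-z-\varepsilon\omega)\Big\},$$

where $(z,\omega)$ ranges over the compact set of pairs satisfying (10). Choosing $z$ nearest to $x$ shows that $\phi_1\le2\delta^\sigma$.

Fix $x_0$, write $\delta=\delta(x_0)$, and let $\psi$ be a member of this family that attains the minimum at $x_0$. If $\psi=\psi_*$, then $\delta\asymp1$.

Otherwise, put $y=x_0-z-\varepsilon\omega$. We have $|y|<r_0/4$ and $|y|\le2^{1/\sigma}\delta$, so (10) applies to $x_0$. The open cone $\{\vartheta>\kappa\}$ is mapped into itself by adding $\varepsilon\omega$, and it does not contain $x_0-z$. Hence $\vartheta(y)\le\kappa$. Also,

$$|y|^2\ge(1-\kappa)\big(|x_0-z|^2+\varepsilon^2\big)\ge c\delta^2.$$

In both cases, $\psi\ge\phi_1$ on $\overline\Omega$, $\psi(x_0)=\phi_1(x_0)$ and $\mathcal N\psi(x_0)\le-c\delta^{\sigma-2}$. On a cube $Q_{c\delta}(x_0)$ we have $\psi\asymp\delta^\sigma$ and $|D^j\psi|\le C\delta^{\sigma-j}$ for $j\le3$.

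*Step 3: the quadratic.* Let

$$\Psi(r)=r+\frac{\iota r}{r+\varepsilon^\sigma},\qquad\phi=\Psi\circ\phi_1,\qquad\mu_0=\delta^{\sigma-2}+\iota\,\varepsilon^\sigma\delta^{-\sigma-2}.$$

Then $\phi\asymp\delta^\sigma+\iota$. The function $\Psi$ is increasing and concave, with $|\Psi^{(j)}(r)|\le6\Psi'(r)r^{1-j}$ for $j=2,3$. On the cube, $\Psi'(\psi)\delta^{\sigma-2}\asymp\mu_0$. The chain rule gives

$$\mathcal N(\Psi\circ\psi)(x_0)\le-c\mu_0,\qquad|D^j(\Psi\circ\psi)|\le C\mu_0\delta^{2-j}\quad(1\le j\le3).$$

Let $P$ be the second-order Taylor polynomial of $\Psi\circ\psi$ at $x_0$, plus $c'\mu_0|x-x_0|^2$. For small $c'$ we still have $\mathcal NP(x_0)\le-c\mu_0$. For small $c_0$, the added term dominates the Taylor remainder on $Q_{c_0\delta}(x_0)$, so $P\ge\phi$ at the points of $\overline\Omega$ in that cube.

Finally, $\varepsilon\le\delta\le C$ gives

$$\mu_0\ge c,\qquad\mu_0\ge(\delta^\sigma+\iota)\,\varepsilon\delta^{-3},\qquad\mu_0\delta^2\le\delta^\sigma+\iota.$$

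Taking $\mu=C\mu_0$ and decreasing $c_0$ proves all the claims. ∎

**Proof of Proposition 1.** Take $\phi$ from Lemma 3 with $\varepsilon=\ell/c_0$. Let $\nu_0\le1/3$ be a small constant, chosen below. Assume that $|w_0|\le\phi$ and that one of the following holds:

- $f=0$. In this case put $q=e^{-\nu_0\tau}$.
- $|f|\le\nu_0$ on $\mathcal X^\circ$ and $|f|\le\nu_0\phi$ on $\partial\mathcal X$. In this case put $q=1$.

We will show by induction that

$$|w_k|\le\chi_k\phi,\qquad\chi_k=\Big(2-\frac N{N+k}\Big)q^k\quad(k\ge0),\qquad\chi_{-n}=1. \tag{11}$$

This implies the proposition. Indeed, (5) is linear once its coefficients are fixed, so we can split $w$ into the parts generated by $w_0$, by $f$ on $\mathcal X^\circ$, and by $f$ on $\partial\mathcal X$. After scaling, we apply (11) to these parts with $\iota=1$, $0$ and $1$, respectively.

*Step 1: the time factor.* We have $q^k\le\chi_k\le2q^k$. Since $N\tau=\tau_0\ell^2$ is small, $q^{-2n}\le3/2$, and so $\chi_{\hat k}\le3q^k$. With $\pi_k=(1+k/N)^{-2}$, a direct computation gives

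$$q^k\big(c\,\pi_k\ell^{-2}-2\nu_0\big)\le\frac{\chi_{k+1}-\chi_k}\tau\le Cq^k\pi_k\ell^{-2}. \tag{12}$$

Suppose that (11) holds up to time $t$. Fix a node $x_0$, write $\delta=\delta(x_0)$, and take $P$ and $\mu$ from Lemma 3. Note that $Q_\ell(x_0)\subset Q_{c_0\delta}(x_0)$.

*Step 2: boundary nodes.* If $x_0\in\partial\mathcal X$, then (6) gives

$$|w_{t+1}(x_0)|\le(C\eta+\nu_0)\,q^t\phi(x_0)\le\chi_{t+1}\phi(x_0)$$

for small $\eta$, because $q\ge2/3$.

*Step 3: the gap at an interior node.* Let $x_0\in\mathcal X^\circ$ and $v_k=\chi_kP-w_k$. By symmetry between $w$ and $-w$, it suffices to show that $v_{t+1}(x_0)\ge0$. The induction hypothesis gives

$$0\le v_k\le C\chi_k\phi(x_0)\quad\text{on }\mathcal X\cap Q_{c_0\delta}(x_0),\qquad k\le t. \tag{13}$$

Since $P$ is quadratic, $A_kP=P+\tau a_k\cdot\langle D^2P\rangle$ and $E_kP=b_k\cdot DP$. Therefore, at interior nodes,

$$v_{k+1}=A_kv_k+\tau\,(E_kv_{\hat k}-\lambda_kv_k+J_k), \tag{14}$$

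where

$$J_k=\frac{\chi_{k+1}-\chi_k}\tau P-\chi_k\,a_k\cdot\langle D^2P\rangle-\chi_{\hat k}\,b_k\cdot DP+\lambda_k\chi_kP-f.$$

Put $M=q^t\big(\mu+\phi(x_0)\pi_t\ell^{-2}\big)$. Because $\chi_{\hat t}\le3\chi_t$, the second and third terms of $J_t(x_0)$ sum to at least $-\chi_t\mathcal NP(x_0)\ge c_0q^t\mu$. The fourth term is nonnegative. Using (12), $\mu\ge1$ and $\phi\le C$, we can fix $\nu_0$ so that

$$J_t(x_0)\ge c_1M \tag{15}$$

for a constant $c_1>0$.

*Step 4: the projection window.* We claim that

$$\|v_{\hat t}\|_{x_0}\le C\big(v_t(x_0)+\ell^2M\big). \tag{16}$$

Let

$$m=\Big\lfloor\min\Big\{\frac{c_0\delta}{4\sqrt d\,\ell},\ \frac t{4N}\Big\}\Big\rfloor.$$

Then $2^{-m}\le C(m+1)^{-3}\le C\big((\ell/\delta)^3+\pi_t\big)$. The lower bound on $\mu$ and $\varepsilon\ge\ell$ now give

$$2^{-m}q^t\phi(x_0)\le C\ell^2M. \tag{17}$$

If $m<5$, then (16) follows from (13) and (17).

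Suppose that $m\ge5$. Then $\varepsilon\le\delta/4$, so $\operatorname{dist}(x_0,\partial\Omega)\ge3\delta/4$. The cube $Q_{m\ell}(x_0)$ lies in $Q_{c_0\delta}(x_0)$, and its points are within distance $\delta/4$ of $x_0$. They are therefore at distance at least $\delta/2>\rho h$ from $\partial\Omega$, and all its lattice points are interior nodes.

For $t-2mN\le k\le t$ we have $k\ge t/2$, so $\pi_k\le4\pi_t$. We also have $q^k\le Cq^t$, since $mN\tau\le\tau_0\delta\ell\le C$. By (12), (13) and Lemma 3, $|J_k|+\lambda_kv_k\le CM$ on this cylinder.

For $\eta\le\eta_1$, equations (6) and (14) show that Lemma 2 applies with $G=CM$ and $V=Cq^t\phi(x_0)$. Together with (17), it proves (16).

*Step 5: closing the induction.* The neighbors $x_0\pm he$ lie in $\mathcal X\cap Q_\ell(x_0)$, where $v_t\ge0$. Hence $A_tv_t(x_0)\ge v_t(x_0)/2$. Combining (6) with (14), (15) and (16),

$$v_{t+1}(x_0)\ge\big(\tfrac12-\tau B-C\eta\tau\ell^{-2}\big)v_t(x_0)+\tau(c_1-C\eta)M.$$

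Since $\tau\ell^{-2}\le\tau_0$, both coefficients are nonnegative for small $\eta$ and $\ell$. This proves (11). ∎

**Proof of Corollary 1.** By (3), the constant sequence $w_k=u-u'$ solves (5) with $f=\mathbf Su'-\mathbf Su$. Letting $k\to\infty$ in Proposition 1 gives (7).

Thus the continuous map $\mathbf S:\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X}$ satisfies $\|u-u'\|_\infty\le C\|\mathbf Su-\mathbf Su'\|_\infty$. It is injective and has closed range. Its range is also open, by invariance of domain. So it is bijective. ∎

**Proof of Proposition 2.** Fix a node $x$. Let $P$ be the Taylor polynomial of $u$ at $x$ of degree $\lceil s\rceil-1$, which lies between $2$ and $p+1$. Then $|u-P|\le C\|u\|_{C^s}\ell^s$ on $Q_\ell(x)$.

If $x$ is interior, $\mathbf SP(x)=F(x,u(x),Du(x),D^2u(x))=0$. By (3) and Lemma 1, $|\mathbf Su(x)|\le C\|u\|_{C^s}h^{-2}\ell^s$.

If $x$ is a boundary node, $RP(x)=P(x)-P(\bar x)$ gives

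$$\mathbf Su(x)=(u-P)(\bar x)+R(u-P)(x).$$

This is at most $C\|u\|_{C^s}\ell^s$ in absolute value. Applying (7) to $u$ and $u_h$ completes the proof. ∎

### A.3 Multi-Bellman iteration

**Proof of Theorem 1(a) and (b).** Let $u_{k+1}=\mathbf H_{u_{\hat k}}u_k$ with $u_{-n}=u_0=U_0$, so that $U_j=u_{jn}$. The difference $u_k-u_h$ solves (5) with $f=0$. Since $n\tau=3\tau_0\ell^2$, Proposition 1 gives (a).

For (b), Proposition 2 lets us take $h$ of order $\epsilon^{1/p}$. Starting from $U_0=0$, part (a) requires $O(h^{-2}\log(1/\epsilon))$ iterations. With $K$ fixed, each costs $O(h^{-d})$ operations and evaluations. ∎

**Proof of Theorem 1(c).** Let $\overline u(x)$ and $\underline u(x)$ be the upper and lower limits of $u_h(y)$ as $h\to0$ and $y\to x$ through nodes.

*Step 1: boundary values.* Given $\zeta>0$, choose a smooth function $\tilde g$ with $|\tilde g-g|\le\zeta$ on $\partial\Omega$. The Taylor argument of Proposition 2 gives $|\mathbf S\tilde g|\le C_{\tilde g}$ on $\mathcal X^\circ$ and $|\mathbf S\tilde g|\le\zeta+o(1)$ on $\partial\mathcal X$. By (7),

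$$|u_h-\tilde g|(x)\le C\big(C_{\tilde g}(\operatorname{dist}(x,\partial\Omega)+\ell)^\sigma+\zeta+o(1)\big).$$

So the $u_h$ are uniformly bounded. As $\zeta$ is arbitrary, $\overline u=\underline u=g$ on $\partial\Omega$.

*Step 2: $\overline u$ is a subsolution.* Since $F$ is continuous, it suffices to test with a quadratic $P$ such that $\overline u-P$ has a strict local maximum, equal to zero, at $x_*\in\Omega$. Write $F[P](x)=F(x,P(x),DP(x),D^2P)$. Suppose, for a contradiction, that $F[P](x_*)=-2\zeta<0$.

Choose a small cube $Q_{2r}(x_*)\subset\Omega$, and let $x_h$ maximize $u_h-P$ over its nodes. Along a sequence $h\to0$, we have $x_h\to x_*$ and $(u_h-P)(x_h)\to0$. Put

$$P_h=P+(u_h-P)(x_h),\qquad v=P_h-u_h.$$

Then $v(x_h)=0$, and $0\le v\le V$ on the cube for some $V$ independent of $h$. For small $r$ and $h$, we also have $-3\zeta\le F[P_h]\le-\zeta$ there.

The scheme is exact on $P_h$. Applying (3) to $\mathbf SP_h-\mathbf Su_h$ gives

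$$\sum_ea_e\Delta_ev+Ev-\lambda v=F[P_h], \tag{18}$$

where $E$ satisfies (6). We may assume that $\eta+B\ell^2\le\eta_1$ and $C_1\eta\le1/6$. Apply Lemma 2 at $x_h$ to the constant sequence $v_k=v$, with $G=3\zeta$ and $m=\lfloor r/\ell\rfloor$. It gives

$$|Ev(x_h)|\le\eta\ell^{-2}\|v\|_{x_h}\le\tfrac16\big(3\zeta+\ell^{-2}2^{-m}V\big)=\tfrac\zeta2+o(1).$$

At $x_h$ we have $v=0$ and $\Delta_ev\ge0$. The left side of (18) is therefore at least $-\zeta/2-o(1)$, while the right side is at most $-\zeta$. This is a contradiction.

*Step 3: convergence.* The same argument with reversed signs shows that $\underline u$ is a supersolution. Assumption 2 and Step 1 give $\overline u\le\underline u$, and the reverse inequality holds by definition. Their common value is a continuous viscosity solution of (1), which is unique by Assumption 2. Equality of the two limits on the compact set $\overline\Omega$ implies uniform convergence. ∎
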